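# A Short Proof of Convergence for Dense and Diverse Goal Coverage in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The DDGC algorithm of Singh, Saket and Raghuveer learns a policy mixture that visits goal states often and evenly. Its convergence guarantee rests on the finite-sample theory of Fitted Q-Iteration (FQI). We give a short proof that imports none of that theory. It uses only Bellman optimality, Sauer's lemma and McDiarmid's inequality.

We work in finite MDPs with a predictor class of finite pseudo-dimension. We assume concentrability and bounded inherent Bellman error relative to the distribution of the regression data. For batches of independent trajectories, we obtain the stated rate up to logarithmic factors, even though old data are reused and rewards are estimated from the same data. For batches of independent transitions, we recover the original explicit bound with its constants. An example shows that this explicit bound can fail for trajectories.

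## 1 Introduction

A policy that maximizes expected return may use only one of many rewarding states. Singh, Saket and Raghuveer (2026), henceforth SSR, address this by adding a Gini diversity term to the return. Their algorithm, Dense and Diverse Goal Coverage (DDGC), takes $K$ Frank–Wolfe steps. Each step samples $N_T$ trajectories of length $H$, lowers the reward of frequently visited goals, and runs $N_{\rm FQI}$ iterations of FQI. Their main theorem, for finite MDPs, bounds the optimality gap with high probability by

$$O(1/K)+O(\gamma^H+\gamma^{N_{\rm FQI}})+O(\epsilon_{\rm approx})+O(1/\sqrt{N_T}), \tag{1}$$

with logarithmic factors and problem constants suppressed.

The Frank–Wolfe part of that argument is elementary. The work lies in the FQI guarantee, for which SSR draw on Le et al. (2019) and Agarwal et al. (2019). That route needs an error propagation theorem and a covering-number deviation inequality for least squares, with union bounds over rounds and FQI iterations. We replace it with two direct arguments.

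**Our Contributions.**

1. **One symmetrization for all regressions.** The rewards of DDGC lie in a simplex, and the excess squared loss is affine in the reward. A single swap argument therefore covers every reward and every FQI iterate. Data reuse needs no separate treatment (Lemma 3.4).
2. **One scalar recursion for error propagation.** We track how much the choice of policy can change the expected error at time $t$. This needs coverage of discounted occupancies only. It improves the horizon factor from $(1-\gamma)^{-2}$ to order $(1-\gamma)^{-3/2}$ (Lemma 3.5).
3. **The full guarantee.** With the two FQI assumptions placed on the data distribution, we prove (1) for batches of independent trajectories (Theorem 3.7). The explicit bound of SSR counts $HN_T$ samples per batch. We prove it for independent transitions (Corollary 3.8) and show that it can fail for trajectories (Proposition 4.1).

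A few conventions in the original statement have to be settled before it can be proved. Section 3.1 lists them.

### 1.1 Prior Works

**Frank–Wolfe over Policy Mixtures.** The algorithm, objective and guarantee are due to SSR, whose analysis is the closest to ours. Hazan et al. (2019) used Frank–Wolfe for concave functions of the state distribution. Lemma 3.1 is the usual inexact Frank–Wolfe recursion (Jaggi, 2013), also used by SSR, written out for a quadratic. We claim no novelty for it.

**Error Propagation.** Classical analyses expand the error into products of transition kernels (Munos and Szepesvári, 2008). Chen and Jiang (2019) use an induction over reachable distributions, assuming uniform coverage of every time step. We follow their induction, with a two-sided error and a coverage constant that grows with time. For a fixed policy, van der Laan and Kallus (2026) use a related contraction in a discounted occupancy norm. Our final telescoping step is the performance difference identity of Kakade and Langford (2002).

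**Fast Rates for Least Squares.** Symmetrization with a negative quadratic offset is developed by Liang et al. (2015). Symmetrization of exponential moments appears in Catoni (2007), Lecué and Rigollet (2014) and Kanade et al. (2022). Lecué and Rigollet also reduce a supremum over a simplex to its vertices. We apply these ideas to the DDGC targets, choosing the offset so that no contraction inequality or comparison of norms is needed.

**Adaptively Collected Data.** Haußmann et al. (2026) analyze FQI on fresh adaptive batches. Lin et al. (2026) handle replay and estimated rewards in bilinear and linear MDPs, using a different algorithm.

## 2 Preliminaries

**MDP.** The state and action spaces $\mathcal S,\mathcal A$ are finite. The transition kernel is $P$, the start distribution is $\rho_0$, and $\gamma\in(0,1)$. The reward $R$ is the indicator of the goal set $\mathcal S^+$. Put $V=1/(1-\gamma)$.

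**Policies and Mixtures.** Let $\Pi$ be the set of stationary policies. A mixture $\bar\pi$ draws one policy from $\Pi$ per episode. Define

$$d[\pi](s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi[s_t=s,\ a_t=a],$$

and extend this to mixtures by averaging. As a vector on $\mathcal S$, $d[\bar\pi]$ denotes the state marginal. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and $\mathbf 1_s$ for the indicator of $s$. Two probability vectors are at Euclidean distance at most $\sqrt2$.

**Action-Value Predictors.** Let $\mathcal F$ be a closed class of functions $\mathcal S\times\mathcal A\to[0,V]$. Its pseudo-dimension $D\ge1$ is the VC dimension of the sets $\{(s,a,c):f(s,a)\ge c\}$, $f\in\mathcal F$. For $r:\mathcal S\to[0,1]$, put

$$y_{r,f}(s')=r(s')+\gamma\max_{a'}f(s',a'),\qquad \mathcal T_rf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}\,y_{r,f}(s').$$

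Both take values in $[0,V]$, since $1+\gamma V=V$.

**Standard Facts.** We use three textbook results.

- **Bellman optimality** (Puterman, 1994, Chapter 6). In a finite discounted MDP, the Bellman optimality operator has a unique fixed point $Q^*$. A stationary policy greedy for $Q^*$ is optimal among all policies, including nonstationary ones, and has value $\max_aQ^*(\cdot,a)$.
- **Sauer's lemma** (Sauer, 1972). A set class of VC dimension $D$ cuts out at most $(M+1)^D$ subsets of any $M$ points.
- **McDiarmid's inequality** (McDiarmid, 1989). Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by more than $t>0$ with probability at most $e^{-2t^2/(nc^2)}$.

### 2.1 Optimization Objective

Let $x[\bar\pi]=R\,d[\bar\pi]$, with the product taken coordinatewise. The objective of SSR is

$$Z(\bar\pi)=z(x[\bar\pi])\in[0,1],\qquad z(x)=\langle R,x\rangle-\tfrac12\|x\|^2.$$

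Let $\bar\pi^*$ be a maximizer. Expanding the square gives

$$z(x+v)=z(x)+\langle R-x,v\rangle-\tfrac12\|v\|^2. \tag{2}$$

In particular, the curvature constant of $Z$ is $C_Z=\sup_{\bar\pi,\bar\pi'}\|x[\bar\pi]-x[\bar\pi']\|^2\le2$.

## 3 Algorithm

Write $N=N_{\rm FQI}$ and $m=HN_T$.

**Algorithm 1 (DDGC with FQI, from SSR).** Choose a mixture $\bar\pi_0$ and collect an exploratory batch $\Gamma_0$. For $k=1,\dots,K$:

1. Sample a batch $\Gamma_k$ of $N_T$ independent trajectories from $\bar\pi_{k-1}$, each with $H$ transitions.
2. Let $\hat d_k$ be the average of $\frac{1-\gamma}{1-\gamma^H}\sum_{t=0}^{H-1}\gamma^t\mathbf 1_{s_t}$ over these trajectories. Set $\hat r_k=R\,(1-\hat d_k)$.
3. Starting from any $f_0\in\mathcal F$, compute for $j=1,\dots,N$
$$f_j\in\arg\min_{f\in\mathcal F}\sum_{i=0}^k\ \sum_{(s,a,s')\in\Gamma_i}\big(f(s,a)-y_{\hat r_k,f_{j-1}}(s')\big)^2.$$
4. Let $\mu_k$ be greedy for $f_N$. Set $\bar\pi_k=(1-\lambda_k)\bar\pi_{k-1}+\lambda_k\mu_k$, where $\lambda_k=2/(k+1)$.

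Let $h_k=Z(\bar\pi^*)-Z(\bar\pi_k)$ be the optimality gap. Let $r_k=R-x[\bar\pi_{k-1}]$ be the reward that $\hat r_k$ estimates, and put $\Delta_k=d[\bar\pi^*]-d[\mu_k]$.

**Lemma 3.1** (proved in Supplementary A). *If $\langle r_k,\Delta_k\rangle\le\epsilon$ for all $k\le K$, then $h_K\le\frac{2C_Z}{K+1}+\epsilon$.*

**Sampling Models.** Each batch in step 3 has $m$ transitions, split into $n$ units of equal length. Conditionally on everything before the batch, its units are independent and each transition has $s'\sim P(\cdot|s,a)$. One proof covers two cases.

- **Trajectories**, $n=N_T$. This is Algorithm 1, with $\Gamma_0$ consisting of independent rollouts of an exploratory policy.
- **Independent transitions**, $n=HN_T$. Step 3 uses batches of independent transitions, while step 2 still uses trajectories.

For each batch, take the law of $(s,a)$ in a uniformly chosen transition, conditionally on everything before that batch. Let $\nu_k$ be the average of these laws over batches $0,\dots,k$. We assume the following almost surely, for $1\le k\le K$.

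**Assumption 3.2** (Concentrability). $d[\pi](s,a)\le C\nu_k(s,a)$ for all $\pi\in\Pi$ and all $(s,a)$.

**Assumption 3.3** (Inherent Bellman Error). $\min_{g\in\mathcal F}\|g-\mathcal T_{\hat r_k}f\|_{\nu_k}\le\epsilon_{\rm approx}$ for all $f\in\mathcal F$.

Fix $\delta,\delta_d\in(0,1)$ and define

$$L=\log\frac{4m(K+1)}{\delta}+3D\log(5m^2|\mathcal A|),\qquad \mathcal E=\sqrt{4\epsilon_{\rm approx}^2+\frac{900V^2L}{n}}.$$

The next lemma controls all $KN$ regressions at once.

**Lemma 3.4** (proved in Supplementary B). *In either sampling model, under Assumption 3.3, with probability at least $1-\delta$ every iterate of every round satisfies*
$$\|f_j-\mathcal T_{\hat r_k}f_{j-1}\|_{\nu_k}^2\le\tfrac27\mathcal E^2.$$

Small regression errors make $\mu_k$ nearly optimal for the estimated reward.

**Lemma 3.5** (proved in Supplementary C). *Under Assumption 3.2, if $\|f_j-\mathcal T_{\hat r_k}f_{j-1}\|_{\nu_k}\le\epsilon$ for $j=1,\dots,N$, then*
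$$\langle\hat r_k,\Delta_k\rangle\le\gamma(1+\sqrt\gamma)^2V^{3/2}\sqrt{2C}\,\epsilon+2\gamma^{N+1}V.$$

Finally, we measure the reward error in Euclidean norm, which avoids a union bound over states.

**Lemma 3.6** (proved in Supplementary D). *With probability at least $1-\delta_d$, for all $k\le K$,*
$$\langle r_k-\hat r_k,\Delta_k\rangle\le4\gamma\,\mathcal E_d,\qquad\text{where}\quad \mathcal E_d=\gamma^H+\sqrt{\frac{\log(2K/\delta_d)}{2N_T}}.$$

**Theorem 3.7.** *Consider a finite MDP, either sampling model, and Assumptions 3.2 and 3.3. With probability at least $1-\delta-\delta_d$,*

$$h_K\le\frac{2C_Z}{K+1}+\beta_\gamma\sqrt C\,\mathcal E+2\gamma^{N+1}V+4\gamma\,\mathcal E_d,\qquad \beta_\gamma=\frac{2\gamma(1+\sqrt\gamma)^2}{\sqrt7\,(1-\gamma)^{3/2}}. \tag{3}$$

*Proof.* Work on the events of Lemmas 3.4 and 3.6. Apply Lemma 3.5 with $\epsilon=\sqrt{2/7}\,\mathcal E$ and add the bound of Lemma 3.6. This bounds every $\langle r_k,\Delta_k\rangle$ by the last three terms of (3). Now apply Lemma 3.1. ∎

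With $n=N_T$ this is (1), and no term depends explicitly on $|\mathcal S|$. With $n=HN_T$ it implies the explicit bound given by Lemmas 3.1 and 3.4 of SSR, with failure probabilities divided among the $K$ rounds.

**Corollary 3.8** (proved in Supplementary E). *Under the hypotheses of Theorem 3.7 with independent transitions, with probability at least $1-\delta-\delta_d$,*

$$h_K\le\frac{2C_Z}{K+1}+\frac{\sqrt C}{(1-\gamma)^2}\sqrt{4\epsilon_{\rm approx}^2+\frac{48\cdot214\,V^4\Psi}{HN_T}}+\frac{\gamma^NV}{1-\gamma}+\frac{\mathcal E_d}{(1-\gamma)^2}, \tag{4}$$

*where $\Psi=\log\frac{28e(D+1)NK}{\delta}+D\log(640HN_TV^2)$.*

### 3.1 Relation to the Original Statement

**Reference measure.** SSR write their assumptions relative to the occupancy of $\bar\pi_k$. Since $\lambda_1=1$, the mixture $\bar\pi_1$ is a single greedy policy. If it is deterministic and $|\mathcal A|\ge2$, that concentrability condition holds for no finite $C$. We use the distribution of the regression data, as do the FQI results on which SSR rely.

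**Bellman error.** SSR define $\epsilon_{\rm approx}$ with a squared norm and square it again in their bound. We use the unsquared norm, as in Le et al. (2019), for the reward that FQI receives.

**Time origin.** The pseudocode of SSR counts states from $s_1$, while their objective counts from $s_0$. We count both from $s_0$. If both count from $s_1$, the same proof gives (3) with its last three terms divided by $\gamma$. The only change is that the factor $\gamma$ in the last step of Supplementaries C and D disappears.

**Exploration.** SSR do not specify the law or size of the exploratory batch. We require its units to be independent. Its size is immaterial up to a factor of two in $L$ (see Supplementary B).

## 4 A Synthetic MDP

The two sampling models cannot share the bound (4), because long trajectories do not compensate for too few independent starts.

**Proposition 4.1.** *Suppose Algorithm 1 chooses its initializations and breaks ties without knowledge of $P$ beyond the data. Then the conclusion of Corollary 3.8 can fail for trajectory batches, even under Assumptions 3.2 and 3.3.*

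*Proof.* Take $\gamma=1/2$ and $M=8(K+1)N_T$. Let $\mathcal S=[M]\times\{0,1\}$, $\mathcal S^+=[M]\times\{1\}$ and $\mathcal A=\{0,1\}$, with $\rho_0$ uniform. For a hidden $b\in\{0,1\}^M$, action $a$ moves $(i,j)$ to $(i,a\oplus b_i)$.

Let $\mathcal F$ contain all functions into $[0,2]$, so $D=4M$ and $\epsilon_{\rm approx}=0$. Collect $\Gamma_0$ with uniform actions. Its state-action law is uniform, and $d[\pi](s,a)\le1/M$ for every $\pi$. Hence $C=4(K+1)$ is valid for every $H$.

The policy $a=1\oplus b_i$ has goal mass $3/4$, spread evenly. Thus $Z(\bar\pi^*)\ge\frac34-\frac1{2M}\ge\frac34-\frac1{32}$.

Now draw $b$ uniformly. At least half of the components $i$ are never visited, and their bits remain uniform given the output. On average over $b$ and the data, the output therefore has $s_1\notin\mathcal S^+$ with probability at least $1/4$. Time 1 has weight $1/4$ in $d$, so $\mathbb EZ(\bar\pi_K)\le\frac34-\frac1{16}$. For some $b$, then, $\mathbb Eh_K\ge1/32$. Since $h_K\le1$, this gives $\Pr[h_K\ge1/64]\ge1/64$.

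Set $\delta=\delta_d=1/200$ and choose $K$, $N_T$, $N$ and $H$ sufficiently large, in that order. The right side of (4) is then below $1/64$, so (4) fails with probability at least $1/64>\delta+\delta_d$. ∎

## 5 Conclusion

In finite MDPs, under coverage and Bellman error assumptions on the sampled data, the DDGC guarantee follows from a quadratic identity, one symmetrization, one scalar recursion and the concentration of a mean. The proof accounts for pooled batches and estimated rewards. It does not address the actor-critic variant for continuous spaces or an exploratory batch of dependent trajectories.

# Supplementary Materials

## A Proof of Lemma 3.1

Write $x=x[\bar\pi_{k-1}]$, and note that $r_k=R-x$ vanishes outside $\mathcal S^+$. Taking $v=x[\bar\pi^*]-x$ in (2) gives

$$h_{k-1}\le\langle r_k,x[\bar\pi^*]-x\rangle\le\langle r_k,x[\mu_k]-x\rangle+\epsilon.$$

Taking $v=\lambda_k(x[\mu_k]-x)$ in (2) then gives

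$$h_k\le(1-\lambda_k)h_{k-1}+\lambda_k\epsilon+\tfrac12\lambda_k^2C_Z.$$

Multiply by $w_k=k(k+1)/2$ to get $w_kh_k\le w_{k-1}h_{k-1}+k\epsilon+C_Z$. Sum over $k$, using $w_0=0$, and divide by $w_K$. ∎

## B Proof of Lemma 3.4

Fix a batch and condition on everything before it. Let $\theta=(f,g,f',r)$, where $f,g,f'\in\mathcal F$ and $r=R(1-p)$ for a probability vector $p$. On a transition $(s,a,s')$, evaluate $f,g$ at $(s,a)$ and $y=y_{r,f'}$ at $s'$, and put

$$\phi=(f-y)^2-(g-y)^2=(f-g)(f+g-2y),\qquad U=(f-g)^2.$$

Let $\widehat E$ denote the average over the batch, and let $\overline E$ denote the expectation of that average for fixed $\theta$. Set $\kappa=1/60$, a value chosen only to match the constants in (4). We claim that, with probability at least $1-\delta/(K+1)$,

$$\overline E\phi-\widehat E\phi-2\kappa\,\overline EU\le\frac{240V^2L}{n}\qquad\text{for all }\theta. \tag{5}$$

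**Counting.** The left side of (5) is affine in $p$, so it suffices to treat the vertices $p=\mathbf 1_s$. Round $f,g,f'$ down to multiples of $V/n$. Each of $f-y$, $g-y$ and $f-g$ stays in $[-V,V]$ and moves by at most $V/n$. Each square therefore moves by at most $2V^2/n$, and the left side of (5) by at most $9V^2/n$. Let $\Theta$ be the resulting finite set of tuples.

On any $2m$ transitions, the vertex rewards have at most $2m+1$ restrictions. The functions $f,g,f'$ are evaluated at no more than $4m|\mathcal A|$ state-action pairs. A rounded value is determined by $n\le m$ threshold comparisons. By Sauer's lemma, $\Theta$ therefore induces at most

$$G=3m\,(5m^2|\mathcal A|)^{3D}$$

different restrictions of $(\phi,U)$ to these transitions.

**Swapping.** For $\theta\in\Theta$, put

$$\psi=\phi-\kappa U=(f-g)\big((1-\kappa)f+(1+\kappa)g-2y\big).$$

The last factor lies in $[-2V,2V]$, so $\psi^2\le4V^2U$. Let $\psi_i,U_i$ be the averages over unit $i$. Jensen's inequality gives $\psi_i^2\le4V^2U_i$. Define $\psi_i',U_i'$ in the same way from an independent copy of the batch, and set

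$$X_\theta=\sum_{i=1}^n\big[\psi_i'-\psi_i-\kappa(U_i'+U_i)\big].$$

Then

$$\mathbb E[X_\theta\mid\text{batch}]=n\big(\overline E\phi-\widehat E\phi-2\kappa\,\overline EU\big).$$

Swap each unit with its copy, independently with probability $1/2$. This preserves the joint law. Put $\alpha=\kappa/(4V^2)$ and fix both batches. Averaged over the swaps, $e^{\alpha X_\theta}$ is a product whose $i$th factor is

$$\cosh\big(\alpha(\psi_i'-\psi_i)\big)\,e^{-\alpha\kappa(U_i'+U_i)}\le e^{\alpha^2(\psi_i'^2+\psi_i^2)-\alpha\kappa(U_i'+U_i)}\le1.$$

Here we used $\cosh t\le e^{t^2/2}$. At most $G$ tuples are distinguishable on the two batches, so $\mathbb E\max_{\theta\in\Theta}e^{\alpha X_\theta}\le G$. By Jensen's inequality,

$$\mathbb E\exp\Big(\alpha\max_{\theta\in\Theta}\mathbb E[X_\theta\mid\text{batch}]\Big)\le G.$$

Markov's inequality now bounds the maximum by $240V^2\log(G(K+1)/\delta)$, except with probability $\delta/(K+1)$. Since $L=\log(G(K+1)/\delta)+\log(4/3)$ and $240\log(4/3)>9$, the rounding error is absorbed. This proves (5).

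**Applying the claim.** With probability at least $1-\delta$, (5) holds for all $K+1$ batches. It holds for all $\theta$ at once, so we may insert the data-dependent tuple $(f_j,g,f_{j-1},\hat r_k)$. Choose $g$ by Assumption 3.3, and put

$$e_f=\|f_j-\mathcal T_{\hat r_k}f_{j-1}\|_{\nu_k},\qquad e_g=\|g-\mathcal T_{\hat r_k}f_{j-1}\|_{\nu_k}\le\epsilon_{\rm approx}.$$

Average (5) over batches $0,\dots,k$.

- The average of $\widehat E\phi$ is at most $0$, because $f_j$ minimizes the pooled loss.
- The average of $\overline E\phi$ is $e_f^2-e_g^2$, because $\phi$ is affine in $y$ and, for fixed $\theta$, $y$ has conditional mean $\mathcal T_rf'$.
- The average of $\overline EU$ is $\|f_j-g\|_{\nu_k}^2\le2e_f^2+2e_g^2$.

Thus $e_f^2-e_g^2\le(e_f^2+e_g^2)/15+240V^2L/n$. Rearranging gives $\frac72e_f^2\le4e_g^2+900V^2L/n\le\mathcal E^2$. ∎

*Remark.* If $\Gamma_0$ has $n_0\ge1$ units instead of $n$, weight the batches by their sizes, both in $\nu_k$ and in the last step. Batch 0 satisfies (5) with $L_0/n_0$ in place of $L/n$, where $L_0=L+(6D+1)\log(n_0/n)\le(1+n_0/n)L$. Since $(L_0+kL)/(n_0+kn)\le2L/n$, Theorem 3.7 holds with $2L$ in place of $L$.

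## C Proof of Lemma 3.5

Write $r=\hat r_k$, $\nu=\nu_k$ and $\mathcal T=\mathcal T_r$. Let $Q^*$ be the fixed point of $\mathcal T$, which takes values in $[0,V]$. Define the seminorms

$$W_t(g)=\max_\sigma\mathbb E^\sigma g(s_t,a_t)-\min_\sigma\mathbb E^\sigma g(s_t,a_t),$$

where $\sigma$ ranges over possibly nonstationary policies started from $\rho_0$. They satisfy

$$W_t(g)\le\gamma^{-t/2}\sqrt{2CV}\,\|g\|_\nu,\qquad W_t(\mathcal Tf-\mathcal Tg)\le\gamma\,W_{t+1}(f-g). \tag{6}$$

For the first inequality, Bellman optimality for the indicator reward of $(s,a)$ gives

$$(1-\gamma)\gamma^t\Pr\nolimits^\sigma[s_t=s,a_t=a]\le\max_{\pi\in\Pi}d[\pi](s,a)\le C\nu(s,a).$$

By Cauchy–Schwarz, the positive and negative parts of $g$ satisfy $\mathbb E^\sigma g^\pm(s_t,a_t)\le\gamma^{-t/2}\sqrt{CV}\|g^\pm\|_\nu$. Now use $\|g^+\|_\nu+\|g^-\|_\nu\le\sqrt2\|g\|_\nu$.

For the second inequality, $\max_{a'}f(s',a')-\max_{a'}g(s',a')$ lies between the minimum and the maximum of $(f-g)(s',\cdot)$. A nonstationary policy can attain either extreme at time $t+1$ without changing its earlier actions.

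Since $f_j-Q^*=(f_j-\mathcal Tf_{j-1})+(\mathcal Tf_{j-1}-\mathcal TQ^*)$, (6) gives

$$W_t(f_j-Q^*)\le\gamma^{-t/2}\sqrt{2CV}\,\epsilon+\gamma\,W_{t+1}(f_{j-1}-Q^*).$$

Iterate this and use $W_{t+N}(f_0-Q^*)\le2V$ to obtain

$$W_t(f_N-Q^*)\le\frac{\gamma^{-t/2}\sqrt{2CV}\,\epsilon}{1-\sqrt\gamma}+2\gamma^NV. \tag{7}$$

Let $\pi^*$ be greedy for $Q^*$, and put $J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tr(s_{t+1})$. Telescoping the equation $Q^*=\mathcal TQ^*$ along a trajectory of $\mu_k$ gives

$$J(\pi^*)-J(\mu_k)=\sum_{t\ge0}\gamma^t\,\mathbb E^{\mu_k}\big[Q^*(s_t,\pi^*(s_t))-Q^*(s_t,a_t)\big].$$

Because $\mu_k$ is greedy for $f_N$, the bracket is at most $(f_N-Q^*)(s_t,a_t)-(f_N-Q^*)(s_t,\pi^*(s_t))$. Its expectation is therefore at most $W_t(f_N-Q^*)$.

Finally, $\langle r,d[\pi]\rangle=(1-\gamma)\big(\langle r,\rho_0\rangle+\gamma J(\pi)\big)$ and $J(\bar\pi^*)\le J(\pi^*)$. By (7),

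$$\langle r,\Delta_k\rangle\le\gamma(1-\gamma)\sum_{t\ge0}\gamma^tW_t(f_N-Q^*)\le\frac{\gamma(1-\gamma)\sqrt{2CV}\,\epsilon}{(1-\sqrt\gamma)^2}+2\gamma^{N+1}V.$$

The lemma follows from $(1-\gamma)/(1-\sqrt\gamma)^2=(1+\sqrt\gamma)^2V$. ∎

## D Proof of Lemma 3.6

Given the past, $\hat d_k$ is an average of $N_T$ independent probability vectors. Call its mean $\tilde d$. Splitting the discounted sum at time $H$ gives $d[\bar\pi_{k-1}]=(1-\gamma^H)\tilde d+\gamma^Hq$ for a probability vector $q$. Hence $\|\tilde d-d[\bar\pi_{k-1}]\|\le\sqrt2\gamma^H$.

Independence gives $\mathbb E\|\hat d_k-\tilde d\|^2\le1/N_T$. Changing one trajectory changes $\|\hat d_k-\tilde d\|$ by at most $\sqrt2/N_T$. By McDiarmid's inequality, except with probability $\delta_d/K$,

$$\|\hat d_k-\tilde d\|\le\frac{1+\sqrt{\log(K/\delta_d)}}{\sqrt{N_T}}\le2\sqrt{\frac{\log(2K/\delta_d)}{N_T}}.$$

On this event, $\|r_k-\hat r_k\|\le2\sqrt2\,\mathcal E_d$. Every occupancy is $(1-\gamma)\rho_0$ plus $\gamma$ times a probability vector, so $\|\Delta_k\|\le\sqrt2\gamma$. Apply Cauchy–Schwarz and a union bound over $k$. ∎

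## E Proof of Corollary 3.8

Applying Assumption 3.2 to the policy that always plays $a$ gives $(1-\gamma)\rho_0(s)\le C\nu_k(s,a)$. Summing over $(s,a)$ gives $|\mathcal A|\le CV$. If $|\mathcal A|>m$, the second term of (4) is at least $\sqrt{CV/m}>1\ge h_K$, and there is nothing to prove.

Suppose $|\mathcal A|\le m$. Then

$$L\le\log(8K/\delta)+10D\log(2m)\le10\Psi,$$

so $900V^2L\le48\cdot214\,V^4\Psi$.

Next, put $u=\sqrt\gamma$. The AM–GM inequality, applied to ten factors with sum 18, gives

$$(2u)^4(1+u)^5\cdot13(1-u)\le1.8^{10}<364.$$

Hence $\beta_\gamma^2(1-\gamma)^4=\frac47u^4(1+u)^5(1-u)<1$, that is, $\beta_\gamma<(1-\gamma)^{-2}$.

Lastly, $4\gamma\le1/(1-\gamma)$. Each term of (3) is therefore at most the corresponding term of (4). ∎
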